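# Sublinear-Delay MAG Listing by Propagating Mark Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders and selection variables, observational data determine a maximal ancestral graph (MAG) only up to Markov equivalence. The equivalence class is represented by a partial ancestral graph (PAG), and *MAG listing* asks for all its members. For a PAG with $d$ vertices and $m$ edges, the method of Wang, Du and Zhou (2025) spends $\mathcal O(m^3d^4)$ time per MAG. We give a deterministic algorithm with worst-case delay $\mathcal O(\Delta^{1/2+\varepsilon}\log^3 d)$ for any fixed $\varepsilon>0$, where $\Delta$ is the maximum degree. The delay is thus *sublinear* in the number of vertices. The algorithm uses preprocessing time and space that are polynomial for fixed $\varepsilon$, and it outputs each MAG as a pointer to a table of its marks. If only MAGs without undirected edges are wanted, the same bound holds in amortized form when a single table is edited mark by mark. With undirected edges, we show that such editing can require $\Omega(\Delta)$ time per MAG. The method replaces orientation rules by two rules that pass mark changes between neighboring MAGs, and batches the remaining work into fast matrix multiplications.

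## 1. Introduction

Causal graphs describe how variables influence each other and support the estimation of causal effects. A directed acyclic graph (DAG) suffices when every relevant variable is measured. When some common causes are hidden, or the sample is selected, the relations among the measured variables are described by a maximal ancestral graph (MAG) (Richardson & Spirtes, 2002). Conditional independence identifies only a Markov equivalence class (MEC) of MAGs. A partial ancestral graph (PAG) summarizes this class, with circles at the marks on which its members disagree (Zhang, 2008).

Some tasks need the members themselves, for example choosing an intervention by an entropy criterion. This is the problem of *MAG listing*. Since an MEC can be exponentially large, a listing method is judged by its *delay*, the time between consecutive outputs.

Wang et al. (2024) proposed MAGLIST, which branches on all circles at a vertex at once. Wang et al. (2025) proposed MAGLIST-POLY, which branches on one circle at a time and applies locally complete orientation rules. Their Theorems 2 and 3 show that it lists the MEC in $\mathcal O(m^3d^4)$ time per MAG. We know of no better published bound. For DAGs, Wienöbst et al. (2023) achieve delay $\mathcal O(d+m)$.

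A natural target would be delay $\mathcal O(\Delta)$, the time needed to inspect the neighbors of one vertex. In this paper, we go below that target. Our contributions are threefold.

1. We show that the MEC consists of the ancestral orientations of the PAG that avoid an explicit list of forbidden *pairs* of arrowheads. We then give two rules that generate the whole MEC from polynomially many initial mark changes.
2. For every fixed $\varepsilon>0$, we list the MEC of any PAG with worst-case delay $\mathcal O(\Delta^{1/2+\varepsilon}\log^3d)$, using polynomial preprocessing and space. Each output is a pointer to a table of marks. For MAGs without undirected edges, the bound also holds in amortized form with a single table.
3. We explain the two special features of the algorithm. Any polynomial saving over $\Delta$ beats brute force for clique detection, which motivates fast matrix multiplication. With undirected edges, no such saving is possible with a single table.

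The result is theoretical. The preprocessing polynomial has large degree, so MAGLIST-POLY remains preferable on small classes, and we report no experiments.

## 2. Preliminary

Vertices are written in uppercase and vertex sets in boldface. The input is the PAG $\mathcal P$ of an MEC $[\mathcal P]$, whose MAGs we call *members*. A mark of $\mathcal P$ is a circle exactly when the members disagree on it. The skeleton $G$ has vertex set $\mathbf V$, $d$ vertices, $m$ edges and maximum degree $\Delta\ge2$. Adjacency is written $U\sim V$.

The pair $(U,V)$ denotes the mark at $U$ on the edge $UV$, and $*$ stands for any mark. An *orientation* of $\mathcal P$ replaces each circle by an arrowhead or a tail. **We identify an orientation with its set of arrowheads.** The set of endpoints of undirected edges of $\mathcal M$ is $\mathrm{Un}(\mathcal M)$.

A *bad cycle* is a directed path $U\to\cdots\to V$ together with an arrowhead $(U,V)$. A graph $\mathcal M$ is *ancestral* if it has no bad cycle and no arrowhead at a vertex of $\mathrm{Un}(\mathcal M)$. A *collider path* is a path whose interior vertices, if any, are all colliders. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if every interior vertex is an ancestor of an endpoint.

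The *circle component* consists of all vertices and the edges $\circ\!\!-\!\!\circ$. A vertex order of a graph is *perfect* if the earlier neighbors of each vertex form a clique. A chordal graph has a vertex whose neighbors form a clique, and any ordering of any clique can be continued to a perfect order (Rose et al., 1976). We also use four known facts.

**F1** (Richardson & Spirtes, 2002). An ancestral graph is maximal if and only if no inducing path joins two nonadjacent vertices.

**F2** (Zhao et al., 2005). Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths. Hence every collider path of a member has a subsequence, with the same endpoints, that is a collider path of $\mathcal P$. In particular, all members have the unshielded colliders of $\mathcal P$ and no others.

**F3** (Zhang, 2008; see Def. 4 of Wang et al., 2025).

- (a) If $A*\!\!\to B\circ\!\!-\!\!*C$ in $\mathcal P$, then $A*\!\!\to C$. If moreover $A\to B$, the edge $AC$ is not bi-directed. If $A-\!\!\circ B\circ\!\!-\!\!\circ C$, then $A-\!\!\circ C$.
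- (b) The circle component is chordal. Directing it along a perfect order, and turning all $\circ\!\!\to$ and $-\!\!\circ$ into $\to$, gives a member.

**F4** (Lotti & Romani, 1983). For every $\varepsilon>0$ there is an integer $\kappa$ such that a $\Delta\times\Delta$ and a $\Delta\times\Delta^\kappa$ Boolean matrix can be multiplied in $\mathcal O(\Delta^{\kappa+1+\varepsilon})$ time.

**Output model.** We use a RAM with $\mathcal O(\log d)$-bit words. A *table* holds, for each vertex, a pointer to an array of the marks at that vertex, so any mark can be read in constant time. An algorithm outputs a MAG by handing over a pointer to a table that contains it until the next output. All writing is counted in the running time. In the stricter *single-table model*, there is one table with fixed arrays, and every changed mark must be written individually.

## 3. The Proposed Method

Sec. 3.1 identifies the cost to be removed. Sec. 3.2 presents the propagation rules, Sec. 3.3 the listing algorithm, and Sec. 3.4 its limits. Proofs are in App. A.

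### 3.1. Revisiting MAGLIST-POLY

MAGLIST-POLY recomputes the consequences of each chosen mark. An incremental implementation would be cheaper, but after changing a mark it would still have to scan the nearby edges to learn which changes are possible next.

We avoid this scan. A change that is possible in one MAG is often possible in a neighboring MAG, and this can be checked by a few lookups. It turns out that all changes can be discovered in this way from a few initial ones. What remains is to avoid trying many pairs of changes that are incompatible, and this reduces to matrix-vector products.

### 3.2. The proposed rules to propagate mark changes

**Definition 1** (Clash). Two marks $(A,C)$ and $(A',X)$ *clash* if $C$ and $X$ are distinct and nonadjacent, and $\mathcal P$ has a collider path from $A$ to $A'$ with the following property. Every vertex $Q$ on it is adjacent to both $C$ and $X$, and $\langle C,Q,X\rangle$ is not a collider in $\mathcal P$. The path may be a single vertex or a single edge.

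When $A=A'$, two clashing arrowheads form a new unshielded collider. All clashes can be tabulated in polynomial time by graph search.

**Theorem 1.** An orientation of $\mathcal P$ is a member if and only if it is ancestral and no two of its arrowheads clash.

Our algorithm splits the MEC by fixing marks. Arbitrary marks cannot be fixed, since deciding whether two given arrowheads occur together in a member is NP-hard (Wang & Zhou, 2026). We therefore use a restricted kind of subclass.

**Definition 2** (Tidy subclass). Let $\mathsf H$ be a set of marks containing the arrowheads of $\mathcal P$. Let $\mathsf T$ contain the tails of $\mathcal P$ and every mark that clashes with a mark of $\mathsf H$. They define the *subclass*
$$\mathbb F=\{\mathcal M\in[\mathcal P]:\mathsf H\subseteq\mathcal M,\ \mathcal M\cap\mathsf T=\emptyset\}.$$
An ordered pair $(U,V)$ of adjacent vertices is *open* if $(U,V)\notin\mathsf H$ and $(V,U)\notin\mathsf T$. The subclass is *tidy* if there is no path of open pairs from $U$ to $V$ with $(U,V)\in\mathsf H$.

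The whole MEC is tidy (Lemma 1).

**Definition 3** (Moves). There are two kinds of *moves* at $\mathcal X\in\mathbb F$.

- A *flip* turns a directed edge into a bi-directed edge (an *addition*), or conversely (a *deletion*), provided that the result is in $\mathbb F$. Its label is the changed mark.
- The *erasure at $V$* deletes all arrowheads at $V$. It applies if $V$ has an arrowhead, none of its arrowheads is in $\mathsf H$, and no parent of $V$ has an arrowhead. Its label is $V$.

The result of the move labeled $\nu$ is written $\nu(\mathcal X)$. We keep a set of *recorded* moves and close it under two rules.

$\mathcal S_1$: If a flip is recorded at one of its ends, record it at the other end.

$\mathcal S_2$: If distinct labels $\mu,\nu$ are recorded at $\mathcal X$ and $\mu$ applies at $\nu(\mathcal X)$, record $\mu$ at $\nu(\mathcal X)$. Skip this when $\nu$ is the erasure at $V$ and $\mu$ is a mark at $V$.

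**Theorem 2** (Complete propagation). For a nonempty tidy subclass $\mathbb F$, one can compute in polynomial time a member $\mathcal M_0\in\mathbb F$ and a set of moves, called *seeds*, with the following property. After the seeds are closed under $\mathcal S_1$ and $\mathcal S_2$, every member of $\mathbb F$ is reachable from $\mathcal M_0$ along recorded moves.

An *adjacency query* specifies a vertex $A$ and a set $\mathbf S$ of its neighbors. The answer tells, for every neighbor of $A$, whether it is equal or adjacent to some vertex of $\mathbf S$. This is the product of a vector with one of $d$ fixed $\Delta\times\Delta$ Boolean matrices.

**Proposition 1.** Let $n=|\mathbb F|$ and $\lambda=\log(nd)$. The closure in Thm. 2 can be computed in $\mathcal O(n\sqrt\Delta\,\lambda^3)+\mathrm{poly}(d)$ time with $\mathcal O(n\lambda/\sqrt\Delta)$ adjacency queries.

### 3.3. Sublinear-delay MAG listing

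Prop. 1 should be applied to subclasses of polynomial size. Larger ones need too much memory, and very small ones do not pay for their seeds.

**Proposition 2.** There is a binary tree of depth at most $2m$ whose nodes are nonempty sets of members, with the following properties.

1. The root is $[\mathcal P]$ and the leaves are singletons. Each inner node is the disjoint union of its two children, which can be computed in polynomial time.
2. Each node $\mathbb A$ is a disjoint union of nonempty tidy subclasses, which can be generated in polynomial time each. For every $\beta\ge1$, their number is at most $|\mathbb A|/\beta+4\beta^2$.

Let SOLVE$(\mathbb A)$ apply Prop. 1 to each of these subclasses. Alg. 1 has two parameters $t_0$ and $q$, which are polynomial in $d$ and are set in App. A.5.

**Algorithm 1** MAGLIST-SUB

```
function JOB(A)
    while A is not a leaf do
        compute the children A0, A1 of A
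        run SOLVE(A0) and SOLVE(A1) alternately,
            each for at most t0 steps, until one finishes
        if SOLVE(Ai) finished then
            deliver its members;  A <- the other child
        else
            add JOB(A0) and JOB(A1) to the waiting list;  return
    deliver the member in A

add JOB(root) to the waiting list
while the waiting list is nonempty do
    take the q waiting jobs of latest generation (all, if fewer)
    run them side by side, answering their queries together by F4
```

Delivered MAGs enter a queue, from which they are output at a steady rate. We can now state the main result.

**Theorem 3.** For every fixed $\varepsilon>0$, there is a deterministic algorithm that, given any PAG $\mathcal P$, outputs each member of $[\mathcal P]$ exactly once as a pointer to a table. It uses polynomial preprocessing time and polynomial space, and has worst-case delay
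$$\mathcal O(\Delta^{1/2+\varepsilon}\log^3d).$$
The same holds for listing only the members without undirected edges. If there are $N$ of these, they can also be listed in the single-table model in total time $\mathcal O(N\Delta^{1/2+\varepsilon}\log^3d)+\mathrm{poly}(d)$.

Since $\Delta<d$, the delay is $\mathcal O(d^{1/2+\varepsilon})$ for every fixed $\varepsilon>0$.

### 3.4. Discussions on MAG listing

The next result uses only the number of outputs, so it holds in any output model. It shows that the pointer model does not make a sublinear bound trivial.

**Proposition 3.** Suppose that the $N$ members of every MEC can be listed in time $\mathcal O(d^c+N\Delta^{1-\eta})$, where $0<\eta\le1$. Then for every fixed $k\ge c+1$, a $k$-clique in an $n$-vertex graph can be detected in time $\mathcal O(n^{k-\eta})$.

The classical way to obtain such a saving for cliques is fast matrix multiplication (Nešetřil & Poljak, 1985). The following example explains the restriction in the last sentence of Thm. 3.

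**Proposition 4.** For every $r\ge2$ there is a PAG with $d=5r$ and $\Delta=2r+1$ that has $2^r$ members, any two of which differ in at least $r$ marks. Hence, when undirected edges are allowed, the single-table model requires $\Omega(\Delta)$ amortized time per MAG.

## 4. Related Works

The closest work is that of Wang et al. (2024; 2025), from which we take the problem and the idea of branching on the circles at one vertex. Flips are the mark changes of Zhang & Spirtes (2005) and Tian (2005). The proof of Thm. 1 builds on the analysis of discriminating paths by Ali et al. (2009). Venkateswaran & Perković (2024) give related criteria for new minimal collider paths, and a reduction to cycles of length three like our Lemma 2(b).

The orders in App. A.2 form an antimatroid (Korte et al., 1991). Our use of squares and hexagons is modeled on the word problem for Coxeter groups (Tits, 1969) and on local convexity in median graphs (Bandelt & Chepoi, 2008). The splitting in App. A.4 adapts the root-picking recursion for DAGs (He et al., 2015).

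Makino & Uno (2004) used matrix multiplication to list maximal cliques. Comin & Rizzi (2018) batched a depth-first search to exploit rectangular multiplication, and our scheduler follows their idea. The output queue and the alternating tree traversal are standard (Sekanina, 1960; Uno, 2003). Wienöbst et al. (2023) use this traversal for equivalent DAGs.

## 5. Conclusion

We have shown that, after polynomial preprocessing, Markov equivalent MAGs can be listed with delay $\mathcal O(\Delta^{1/2+\varepsilon}\log^3d)$ when each is output as a pointer to a table. We do not know whether the exponent $1/2$ can be lowered. We also do not know whether the single-table bound for MAGs without undirected edges can be made worst-case.

## A. Proofs

We often use the following observation. In an ancestral graph, a tail at a vertex that has an arrowhead belongs to a directed edge. So a path that starts at such a vertex, and has a tail at the near end of every edge, is directed.

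### A.1. Proof of Theorem 1

The *cells* of a subclass are the strongly connected components of its digraph of open pairs. We regard $[\mathcal P]$ as given by the arrowheads and tails of $\mathcal P$. This $\mathsf T$ has the closure property of Def. 2 by the necessity part of Thm. 1, which does not use the next lemma.

**Lemma 1.** $[\mathcal P]$ is tidy. Its cells are the connected components of the circle component, and every edge inside a cell is a circle edge.

*Proof.* Read from left to right, the open pairs are $\circ\!\!-\!\!\circ$, $\circ\!\!\to$, $\to$ and $-\!\!\circ$. Call the last three *strict*. If $(A,B)$ is strict and $B\circ\!\!-\!\!\circ C$, then $(A,C)$ is strict by F3(a). Here $A\circ\!\!\to B$ excludes $A\leftrightarrow C$, which would give $C*\!\!\to B$. So an open walk starting with a strict pair can be shortened to a walk of strict pairs. Such a walk is directed in the MAG of F3(b). Hence no open cycle contains a strict pair, which identifies the cells.

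Suppose $V*\!\!\to U$ and there is an open path from $U$ to $V$. By F3(a), we can advance $U$ along the initial circle edges while keeping $V*\!\!\to U$. The remaining path starts with a strict pair, which gives a bad cycle in the MAG of F3(b). This proves tidiness.

An edge inside a cell is therefore neither strict nor bi-directed. It is not undirected either, since the endpoints of an undirected edge of $\mathcal P$ have no circles. ∎

*Proof of Theorem 1.* **Necessity.** Suppose a member has clashing arrowheads $(A,C)$ and $(A',X)$. In the path of Def. 1, take a shortest subpath $Q_1,\dots,Q_r$, in either direction, with $C*\!\!\to Q_1$ and $X*\!\!\to Q_r$. No $Q_i$ has both arrowheads, so $r\ge2$. By minimality, $Q_1,\dots,Q_{r-1}$ are parents of $X$, and $Q_2,\dots,Q_r$ are parents of $C$.

A tail $(Q_1,Q_2)$ would give the bad cycle $Q_1\to Q_2\to C*\!\!\to Q_1$. So this mark is an arrowhead, and symmetrically so is $(Q_r,Q_{r-1})$. Then $\langle C,Q_1,\dots,Q_r,X\rangle$ is an inducing path, contradicting F1.

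**Sufficiency.** Let $\mathcal M$ be an ancestral orientation without clashes. Let $p=\langle V_0,\dots,V_k\rangle$ be a minimal collider path of $\mathcal M$. By minimality, every chord of $p$ is directed out of an interior vertex of $p$.

Call an interior vertex $V_i$ *new* if one of its two marks on $p$ is a circle in $\mathcal P$. Then $V_{i-1}\sim V_{i+1}$, since otherwise these two arrowheads clash. Call a new vertex $V_i$ *forward* if $V_{i-1}\to V_{i+1}$, and *backward* if $V_{i+1}\to V_{i-1}$.

*Claim.* If $V_i$ is forward, there is a new vertex $V_l$, $l<i$, such that $V_l,\dots,V_{i-1}$ are parents of $Y=V_{i+1}$.

Suppose an interior vertex $V_l$ with $l<i$ is a parent of $Y$, and $V_{l-1}\sim Y$. The chord $Y\to V_{l-1}$ would create a bad cycle, so $V_{l-1}$ is also an interior parent of $Y$. Hence there is $j\le i-2$ such that $V_j\not\sim Y$ and $V_{j+1},\dots,V_{i-1}$ are parents of $Y$. Assume that none of these parents is new.

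Suppose some member has an arrowhead $(V_l,Y)$ with $j<l<i$. It then has the collider path $\langle V_j,\dots,V_l,Y\rangle$. By F2, some mark $(V_{l'},Y)$ with $j<l'\le l$ is an arrowhead of $\mathcal P$, contradicting $V_{l'}\to Y$ in $\mathcal M$. Thus $V_{i-1}\to Y$ in every member. So every member with the arrowhead $(V_i,Y)$ also has the arrowhead $(V_i,V_{i-1})$.

Some member has the arrowhead $(V_i,Y)$, since this mark is not a tail of $\mathcal P$. Applying F2 to $\langle V_j,\dots,V_i,Y\rangle$ in that member shows that $(V_i,Y)$ is an arrowhead of $\mathcal P$. Then so is $(V_i,V_{i-1})$, and $V_i$ is not new. This contradiction proves the claim.

Suppose $p$ has new vertices. By the claim and its mirror image, the first is backward and the last is forward. So there are a backward $V_l$ and a forward $V_i$, $l<i$, with no new vertex between them. Put $X=V_{l-1}$ and $C=V_{i+1}$. Then $V_l,\dots,V_{i-1}$ are parents of $C$, and $V_{l+1},\dots,V_i$ are parents of $X$. A chord $X\to C$ or $C\to X$ would create a bad cycle, so $X\not\sim C$. The arrowheads $(V_i,C)$ and $(V_l,X)$ therefore clash, a contradiction.

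Thus every minimal collider path of $\mathcal M$ is a collider path of $\mathcal P$. Conversely, $\mathcal M$ contains all collider paths of $\mathcal P$. So $\mathcal M$ has exactly the minimal collider paths of $\mathcal P$, as every member does.

It remains to prove maximality. Order $\mathrm{Un}(\mathcal M)$ perfectly for the circle component, and append the other vertices in a topological order of $\mathcal M$. For $V\notin\mathrm{Un}(\mathcal M)$, all edges from earlier neighbors have arrowheads at $V$. Two earlier circle neighbors of $V$ are thus adjacent, and they are joined by a circle edge by Lemma 1. So the whole order is perfect for the circle component.

By F3(b), some member contains every directed edge of $\mathcal M$. An inducing path of $\mathcal M$ between nonadjacent vertices has a subsequence that is a collider path of $\mathcal P$. This would be an inducing path of that member. Hence $\mathcal M$ is maximal by F1, and a member by F2. ∎

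**Lemma 2.**

- (a) The union of two ancestral orientations is ancestral.
- (b) If an orientation $\mathcal M$ has no arrowhead at $\mathrm{Un}(\mathcal M)$ and has a bad cycle, then it has a bad cycle of length three.
- (c) If $\mathcal X\subseteq\mathcal Y$ are members with the same undirected edges, a sequence of additions leads from $\mathcal X$ to $\mathcal Y$.

*Proof.* (a) An undirected edge of the union is undirected in both graphs, so its endpoints have no arrowheads. A bad cycle of the union is also a bad cycle in the graph that contains its closing arrowhead.

(b) Take a shortest bad cycle $V_0\to\cdots\to V_k*\!\!\to V_0$. A chord $V_iV_j$ with $i<j$ has an arrowhead at $V_i$ or is $V_i\to V_j$. Both cases give a shorter bad cycle. So if $k\ge3$, the vertices $V_0,\dots,V_{k-1}$ are unshielded non-colliders on the cycle, in $\mathcal P$ and in every member. Some member has the arrowhead $(V_0,V_k)$. That member contains the bad cycle, which is impossible.

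(c) Each mark $(A,C)\in\mathcal Y\setminus\mathcal X$ is the tail of an edge $A\to C$ of $\mathcal X$. Choose one whose longest directed path from $A$ to $C$ in $\mathcal X$ is shortest. Suppose that path has length at least two. One of its edges is not directed in $\mathcal Y$, and this edge would be a better choice. So $A\to C$ is the only such path, and adding $(A,C)$ keeps the graph ancestral. The result is a member by Thm. 1. Repeat. ∎

### A.2. Proof of Theorem 2

Fix a tidy subclass $\mathbb F$ with $\mathsf H\cap\mathsf T=\emptyset$, and write $\mathbb F_{\mathbf W}=\{\mathcal M\in\mathbb F:\mathrm{Un}(\mathcal M)=\mathbf W\}$. Flips stay inside one $\mathbb F_{\mathbf W}$.

An erasure at $V$ always gives a member of $\mathbb F$. Its new undirected edges join $V$ to vertices without arrowheads. A bad cycle would avoid $V$, and so would have existed before.

**Orders.** A vertex $V\in\mathbf U$ is *removable from* $\mathbf U$ if none of the marks $(V,U)$ with $U\in\mathbf U$ is in $\mathsf T$, and no two of them clash. This rule is *monotone*: $V$ stays removable when other vertices leave $\mathbf U$. It remains monotone if we forbid removing certain vertices, prescribe the relative order of certain pairs, or treat two vertices as one element.

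**Lemma 3.** For a monotone rule, removing elements as long as possible always ends in the same set. Any two removal sequences that end in a common set are connected by swaps of consecutive elements, through valid sequences.

*Proof.* Suppose one run is stuck at $\mathbf W$. The first element of $\mathbf W$ removed by another run would be removable from $\mathbf W$, which is impossible. For the second statement, take the element removed first in one sequence and move it step by step to the front of the other. Monotonicity keeps each sequence valid. Continue by induction. ∎

A *layering over* $\mathbf W$ is an ordered partition $\pi=(\mathbf W,\mathbf L_1,\dots,\mathbf L_s)$ of $\mathbf V$ in which each vertex of $\mathbf L_i$ is removable from $\mathbf W\cup\mathbf L_1\cup\dots\cup\mathbf L_i$. Here $\mathbf W$ may be empty. The layering is an *order* if every $\mathbf L_i$ is a singleton. A mark $(V,U)$ is *backward* if $V\notin\mathbf W$ and $U$ is not in a later layer than $V$. Let $\mathcal M_\pi$ consist of $\mathsf H$ and all backward marks.

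**Lemma 4.**

- (a) If $\pi$ is a layering over $\mathbf W$ and $\mathsf H$ has no mark at $\mathbf W$, then $\mathcal M_\pi\in\mathbb F$. Its undirected edges are the edges inside $\mathbf W$.
- (b) If $\mathcal M\in\mathbb F_{\mathbf W}$, then every topological order $\pi$ of $\mathcal M$ on $\mathbf V\setminus\mathbf W$ is an order over $\mathbf W$, and $\mathcal M_\pi\subseteq\mathcal M$.

*Proof.* (a) The graph avoids $\mathsf T$, and its undirected edges are as stated. Its directed edges are open pairs leading to strictly later layers. So the closing arrowhead of a bad cycle would be in $\mathsf H$, contradicting tidiness.

No arrowhead clashes with a mark of $\mathsf H$, since $\mathsf T$ is avoided. Suppose backward marks $(A,C)$ and $(A',X)$ clash. Then $(A,C)$ also clashes with $(A,X)$, so $X$ is later than $A$. Likewise $C$ is later than $A'$. The layers then satisfy $C\le A<X\le A'<C$, which is impossible. Apply Thm. 1.

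(b) Every backward mark is an arrowhead of $\mathcal M$. ∎

Let $\mathbf W_0$ be the set where removal from $\mathbf V$ gets stuck. It induces no isolated vertex. By Lemmas 3 and 4, it lies in $\mathrm{Un}(\mathcal M)$ for every $\mathcal M\in\mathbb F$. Moreover, $\mathbb F$ is nonempty exactly when $\mathsf H$ has no mark at $\mathbf W_0$. So emptiness of a tidy subclass can be tested in polynomial time. Assume from now on that $\mathbb F\neq\emptyset$.

If two layerings differ by swapping consecutive layers, merging those layers gives a layering. For two orders $\pi,\pi'$ that differ by a swap, the merged layering gives $\mathcal M_\pi\cup\mathcal M_{\pi'}$. A swap thus corresponds to a path of at most two flips, and we call it *recorded* if these flips are recorded. By Lemmas 2(c), 3 and 4, every $\mathbb F_{\mathbf W}$ is connected by flips.

**Squares.** Suppose two flips span a square of four members. If two adjacent sides are recorded, then $\mathcal S_1$ and $\mathcal S_2$ record all four.

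**Lemma 5.** Let $\mathcal X_1,\dots,\mathcal X_r\in\mathbb F_{\mathbf W}$ be a walk along recorded flips whose union $\mathcal Y$ has no clash. Let
$$\mathbb H=\{\mathcal X\in\mathbb F_{\mathbf W}:\textstyle\bigcap_i\mathcal X_i\subseteq\mathcal X\subseteq\mathcal Y\}.$$
Then every flip within $\mathbb H$ is recorded.

*Proof.* By Lemma 2(a) and Thm. 1, $\mathbb H$ is closed under union. A *rising path* is a path of additions in $\mathbb H$. Call $\mathcal X$ *full* if a recorded rising path leads from it to $\mathcal Y$.

(i) Suppose an addition $f$ in $\mathbb H$ is recorded at the start of a recorded rising path. Completing squares records $f$ at every member of the path that lacks $f$. It also records the path obtained by adding $f$ throughout. By induction on $j$, recorded rising paths therefore lead from each of $\mathcal X_1,\dots,\mathcal X_j$ to their union. So every $\mathcal X_i$ is full.

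(ii) Let $\mathcal X$ be full and let $f$ be an addition at $\mathcal X$ in $\mathbb H$. The recorded path from $\mathcal X$ adds $f$ at some step, and squares carry this step back to $\mathcal X$. By (i), $\mathcal X\cup\{f\}$ is full. By Lemma 2(c), every member of $\mathbb H$ above a full member is full, and all additions in $\mathbb H$ at full members are recorded.

(iii) We show by downward induction that every $\mathcal X\in\mathbb H$ is full. For $\mathcal X\ne\mathcal Y$, choose an addition $f$ at $\mathcal X$ in $\mathbb H$. Then $\mathcal X\cup\{f\}$ is full. Some $\mathcal X_i$ omits $f$, and by (ii), $f$ is recorded at $\mathcal X\cup\mathcal X_i$. Take a rising path from $\mathcal X$ to $\mathcal X\cup\mathcal X_i$. Adding $f$ throughout gives a path that is recorded by (ii). Squares carry $f$ down to $\mathcal X$, so $\mathcal X$ is full. ∎

Lemma 5 has the following consequence for a layering $\rho$ over $\mathbf W_0$.

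**(∗)** If a walk of recorded swaps among the orders refining $\rho$ swaps every pair that shares a layer, then all swaps among these orders are recorded.

Indeed, the union along the walk is $\mathcal M_\rho$, and the intersection is contained in $\mathcal M_\pi$ for every refinement $\pi$.

**Seeds for flips.** Fix an order $\pi_0$ over $\mathbf W_0$, and set $\mathcal M_0=\mathcal M_{\pi_0}$. For each pair of vertices, test by greedy removal whether some order over $\mathbf W_0$ arranges it oppositely to $\pi_0$. If so, record a path of swaps from $\pi_0$ to that order.

**Lemma 6.** After closure, every flip in $\mathbb F_{\mathbf W_0}$ is recorded.

*Proof.* All orders here are over $\mathbf W_0$. We prove the following statement by induction on the size of a set $S$ of vertex pairs.

> Let $\Gamma$ be a connected component of the graph of recorded swaps of pairs in $S$, and suppose each pair in $S$ is swapped inside $\Gamma$. Then every swap of a pair in $S$ at an order in $\Gamma$ is recorded.

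Fix $\{A,C\}\in S$ and delete its swaps from $\Gamma$. Let $\Gamma'$ be a resulting component, and let $S'$ be the set of pairs swapped inside it. By induction, all swaps of pairs in $S'$ at orders in $\Gamma'$ are recorded. By Lemma 3, $\Gamma'$ then consists of all orders that agree with it on the pairs outside $S'$.

The swaps of $\{A,C\}$ at orders in $\Gamma'$ correspond to certain layerings. These have one layer $\{A,C\}$, otherwise singleton layers, and agree with $\Gamma'$ outside $S'\cup\{\{A,C\}\}$. At least one of these swaps is recorded, because $\Gamma$ is connected. By Lemma 3, the layerings are connected by swaps of consecutive layers. We check that each such step passes the recorded swap of $\{A,C\}$ to the next layering.

- If the step swaps singletons $U$ and $V$, that swap is recorded inside $\Gamma'$. Apply (∗) with the layers $\{A,C\}$ and $\{U,V\}$.
- If the step swaps $\{A,C\}$ with $Z$, the two swaps moving $Z$ past $A$ and $C$ are recorded inside $\Gamma'$. Apply (∗) with the layer $\{A,C,Z\}$.

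This completes the induction.

Apply the statement to the component of $\pi_0$ under all recorded swaps. The seeds ensure that $S$ contains every pair that can be swapped anywhere. By Lemma 3, all swaps are therefore recorded.

Finally, consider a flip $\mathcal X\subset\mathcal M$ in $\mathbb F_{\mathbf W_0}$. The topological orders $\pi$ of $\mathcal M$ are connected by swaps. The union of the graphs $\mathcal M_\pi$ is $\mathcal M$, because for each arrowhead $(V,U)$ some topological order places $U$ before $V$. Their intersection lies in $\mathcal X$, because a topological order of $\mathcal X$ is one of $\mathcal M$. Lemma 5 records the flip. ∎

**Undirected edges.** Let $\mathcal M\in\mathbb F_{\mathbf W}$ with $\mathbf W\neq\mathbf W_0$. By Lemmas 3 and 4(b), some $V$ is removable from $\mathbf W$. For any such $V$, define
$$\mathcal M^V=\mathcal M\cup\{(V,U):U\in\mathbf W,\ U\sim V\}.$$
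This graph avoids $\mathsf T$. It is ancestral, since the new directed edges start at vertices without arrowheads. The new arrowheads do not clash with each other. Suppose $(V,U)$ clashes with an old arrowhead $(A',X)$. Then $A'\notin\mathbf W$ and $A'\sim U$, so $(A',U)$ is an arrowhead of $\mathcal M$. It clashes with $(A',X)$, a contradiction.

Thus $\mathcal M^V\in\mathbb F$ and $\mathrm{Un}(\mathcal M^V)\subsetneq\mathbf W$. The erasure at $V$ takes $\mathcal M^V$ to $\mathcal M$.

**Seeds for erasures.** For each set $\mathbf E$ of one or two vertices, greedily remove vertices outside $\mathbf E$. This gives an order $\pi$ over some $\mathbf W$. Suppose $\mathsf H$ has no mark at $\mathbf W$, and $\mathbf W$ induces no isolated vertex. Then, for each $V$ removable from $\mathbf W$, record the erasure at $V$ in $(\mathcal M_\pi)^V$.

*Proof of Theorem 2.* We show by induction on $|\mathbf W|$ that all flips in $\mathbb F_{\mathbf W}$ are recorded, and so are all erasures $\mathcal M^V\to\mathcal M$ with $\mathcal M\in\mathbb F_{\mathbf W}$. The case $\mathbf W=\mathbf W_0$ is Lemma 6. For larger $\mathbf W$, fix $\mathcal M$ and a removable $V$.

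*Case 1: another vertex $U$ is removable from $\mathbf W$, and $\{U,V\}$ is not a connected component of $G[\mathbf W]$.* No triple in $\mathbf W$ is a collider, so the neighbors in $\mathbf W$ of a removable vertex form a clique. It follows that each of $U$ and $V$ has a neighbor in $\mathbf W\setminus\{U,V\}$. So $(\mathcal M^U)^V$ and $(\mathcal M^V)^U$ are defined, and their erasures at $V$ and at $U$, respectively, are recorded by induction.

Let $\mathcal X=\mathcal M^U\cup\mathcal M^V$. If $U\not\sim V$, these three graphs coincide. Otherwise $\mathcal X$ is the union of the other two and exceeds each by one arrowhead on $UV$. These two arrowheads do not clash, so $\mathcal X\in\mathbb F$. The two flips to $\mathcal X$ are recorded by induction.

In either case, both erasures apply at $\mathcal X$, and so both are recorded there. The erasure at $U$ leads from $\mathcal X$ to $\mathcal M^V$. Hence $\mathcal S_2$ records the erasure at $V$ in $\mathcal M^V$.

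*Case 2: there is no such $U$.* The set $\mathbf E$ of vertices removable from $\mathbf W$ then has at most two elements. By Lemmas 3 and 4(b), greedy removal outside $\mathbf E$ ends at $\mathbf W$. So the erasure $(\mathcal M_\pi)^V\to\mathcal M_\pi$ is a seed for some $\mathcal M_\pi\in\mathbb F_{\mathbf W}$.

A path of flips from $\mathcal M_\pi$ to $\mathcal M$ lifts to a path of flips from $(\mathcal M_\pi)^V$ to $\mathcal M^V$, which is recorded by induction. The erasure at $V$ applies all along it, so $\mathcal S_2$ carries it to $\mathcal M^V$.

Finally, a flip at $\mathcal M$ lifts to a flip at $\mathcal M^V$, which is recorded by induction. Its mark is not at $V$, so $\mathcal S_2$ carries it along the erasure to $\mathcal M$. This completes the induction.

The set $\mathbb F_{\mathbf W_0}$ is connected by flips, and every other member $\mathcal M$ is reached from some $\mathcal M^V$. The theorem follows. ∎

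### A.3. Proof of Proposition 1

**Counting moves.** Three bounds hold at each $\mathcal X\in\mathbb F$.

1. There are at most $\log_2n$ erasures. Any subset of them can be applied together, and the results are distinct.
2. A set of pairwise non-clashing additions has size at most $\log_2n$. Any subset can be applied together, by Lemma 2(a) and Thm. 1.
3. There are at most $4\log_2n$ deletions. By averaging, there is a vertex set $\mathbf S$ such that at least a quarter of the deletions $(A,C)$ have $A\in\mathbf S$ and $C\notin\mathbf S$. Any subset of these can be applied together. Otherwise Lemma 2(b) gives a bad triangle whose two directed edges are both new, and their common vertex would be both in and out of $\mathbf S$.

Every addition reverses a deletion, so there are $\mathcal O(n\lambda)$ moves in total. Hence $\mathcal O(n\lambda^2)$ pairs of moves at a common member include a deletion or an erasure. Two non-clashing additions $f,g$ at $\mathcal X$ are deletions at $\mathcal X\cup\{f,g\}$, so there are also $\mathcal O(n\lambda^2)$ such pairs. Two clashing additions never trigger $\mathcal S_2$.

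**Testing a pair.** Store each member as an immutable binary trie over the vertices, whose leaves are binary tries over the marks at a vertex. Share equal subtries through a balanced search tree. Then equal members have the same root, and a move is applied in $\mathcal O(\lambda^2)$ time. Reading a mark, or testing whether a vertex has an arrowhead, takes $\mathcal O(\log d)$ time.

Given moves $\mu,\nu$ at $\mathcal X$, whether $\mu$ applies at $\nu(\mathcal X)$ is decided by a constant number of such reads.

- If both are flips, they must be on different edges and must not be clashing additions. The triangle containing both edges, if any, must not become a bad cycle. These conditions suffice by Lemma 2(b) and Thm. 1.
- If $\mu$ is the erasure at $V$, note that $\nu$ changes marks at only one vertex $Y$. In $\nu(\mathcal X)$, the vertex $V$ must still have an arrowhead, and $Y$ must not be a parent of $V$ that has an arrowhead.
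- If $\mu$ is a flip $(Y,C)$ and $\nu$ is the erasure at $V\ne Y$, the condition is that $C\neq V$ and $Y$ is not a parent of $V$ in $\mathcal X$.

We process each recorded move once, pairing it with the moves already processed at the same member. All of this takes $\mathcal O(n\lambda^3)$ time, apart from finding the non-clashing pairs of additions.

**Finding non-clashing pairs.** For an addition $f=(A,C)$ at $\mathcal X$, let $\mathbf Z(f)$ consist of the vertices joined to $A$ by a bi-directed path of parents of $C$ in $\mathcal X$, including $A$ itself.

**Lemma 7.** Additions $f=(A,C)$ and $g=(A',X)$ at $\mathcal X$ clash if and only if $C,X$ are distinct and nonadjacent and $\mathbf Z(f)=\mathbf Z(g)$.

*Proof.* We first observe that no member has a collider path from $C$ to a vertex nonadjacent to $C$ whose interior vertices are all parents of $C$ in $\mathcal X$. Otherwise F2 would make one of their tails toward $C$ an arrowhead of $\mathcal P$. Applying this to $\mathcal X\cup\{f\}$ gives:

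(†) No vertex distinct from and nonadjacent to $C$ has an edge into $\mathbf Z(f)$.

Suppose $C,X$ are distinct and nonadjacent and $\mathbf Z(f)=\mathbf Z(g)$. Then $\mathcal X\cup\{f,g\}$ has the collider path $C\leftrightarrow A\leftrightarrow\cdots\leftrightarrow A'\leftrightarrow X$ through $\mathbf Z(f)$. By the observation it is not a member. It is ancestral, so $f$ and $g$ clash.

Conversely, let $A=Q_1,\dots,Q_r=A'$ be the path in Def. 1. An arrowhead $(Q_j,C)$ in $\mathcal X$ would clash with $g$, and an arrowhead $(Q_j,X)$ would clash with $f$. So every $Q_j$ is a parent of both $C$ and $X$. If $r\ge2$, a tail $(Q_1,Q_2)$ would give a bad cycle in $\mathcal X\cup\{f\}$, and the same holds at $Q_r$ with $g$. Thus the path is bi-directed, and $A\in\mathbf Z(f)\cap\mathbf Z(g)$.

Now let $Q\in\mathbf Z(f)\cap\mathbf Z(g)$ and $Q\leftrightarrow Q'$ with $Q'\in\mathbf Z(f)$. By (†) for $g$, we have $Q'\sim X$. By (†) for $f$, this edge is $Q'\to X$. So $Q'\in\mathbf Z(g)$. Hence $\mathbf Z(f)\subseteq\mathbf Z(g)$, and the reverse inclusion is symmetric. ∎

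Call $C$ the *target* of the addition $(A,C)$. At each member, we keep the processed additions in groups. A new addition joins the first group containing an addition that clashes with it. If there is none, it starts a new group. By Lemma 7, the set $\mathbf Z$ is constant on each group, although we never compute it.

The first additions of different groups do not clash, so there are at most $\log_2n$ groups. If $(A,C)$ is the first addition of a group, every addition with the same $\mathbf Z$ has its target adjacent to $A$. Additions with the same target do not clash. So a group has at most $\Delta\log_2n$ additions.

Divide each group into blocks of $\lceil\sqrt\Delta\rceil$ additions. When a block fills, make one adjacency query for $A$ and the targets in the block, and store the answer. This gives $\mathcal O(n\lambda/\sqrt\Delta)$ queries in total.

For a new addition $f$, scan each group until the first clash. Every earlier entry is a wanted pair. If a clash is found, $f$ has the same $\mathbf Z$ as the group. By Lemma 7, the wanted entries are then those whose target is equal or adjacent to the target of $f$. The stored answers show which full blocks contain such an entry. Scan only these blocks and the unfilled block.

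This takes $\mathcal O(\sqrt\Delta\,\lambda^2)$ time per addition, plus $\mathcal O(\sqrt\Delta)$ per wanted pair. The total is $\mathcal O(n\sqrt\Delta\,\lambda^3)$. ∎

### A.4. Proof of Proposition 2

Whenever $\mathsf H$ grows, we add the clashing marks to $\mathsf T$. This does not change the set of members, and it only removes open pairs.

Call a tidy subclass *regular* if it has the following property. For every choice of perfect orders on its cells, it has a member that directs the edges inside the cells accordingly and has no undirected edges beyond those of $\mathcal P$. All pairs inside a cell are then open. By Lemma 1 and F3(b), $[\mathcal P]$ is regular. All cells below are subsets of its cells, so they are chordal and contain no unshielded colliders.

**Phase 1: some cell $\mathbf K$ has at least two vertices.** Choose $X\in\mathbf K$ whose neighbors in $\mathbf K$ form a clique $\mathbf Y$, and put $k=|\mathbf Y|\ge1$. Branch on the $k$ marks $(X,Y)$, $Y\in\mathbf Y$, one at a time. For $\mathbf C\subseteq\mathbf Y$, let $\mathbb F^{\mathbf C}$ be the branch in which these marks are arrowheads exactly for $Y\in\mathbf C$.

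A perfect order of $\mathbf K$ can start with $\mathbf C$ in any order, then $X$, then $\mathbf Y\setminus\mathbf C$ in any order. Regularity therefore gives
$$|\mathbb F^{\mathbf C}|\ge|\mathbf C|!\,(k-|\mathbf C|)!\ge2^{k/2-1}.\tag{1}$$

We next describe $\mathbb F^{\mathbf C}$ as a regular subclass. Let $\mathbf S$ be the component of $X$ in $G[\mathbf K\setminus\mathbf C]$. Start with the ordered partition $(\mathbf K\setminus\mathbf S,\{X\},\mathbf S\setminus\{X\})$. We maintain the following invariant, adding only marks shared by all members of $\mathbb F^{\mathbf C}$:

> Every edge between two parts has its mark at the later end in $\mathsf H$, or its mark at the earlier end in $\mathsf T$.

Initially, the edges from $X$ to $\mathbf S\setminus\{X\}$ have tails at $X$. Every other edge between parts joins some $C\in\mathbf C$ to some $S\in\mathbf S$. In a member of $\mathbb F^{\mathbf C}$, the vertex $X$ then has an arrowhead. A shortest path from $X$ to $S$ in $G[\mathbf S]$ starts with a tail and has no collider, so it is directed. A tail $(S,C)$ would create a bad cycle. We can therefore add all marks $(S,C)$ to $\mathsf H$.

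While some vertex $P\in\mathbf K$ is adjacent to some but not all vertices of a later part, split that part. Place the neighbors of $P$ before its non-neighbors. Consider an edge $UW$ between the two new parts, with $P\sim U$. In every member, the edge $PU$ is into $U$ or is undirected. Hence $(U,W)$ is a tail, and we add it to $\mathsf T$.

No open pair now leads from a later part to an earlier one. An open path between vertices of $\mathbf K$ stays in $\mathbf K$, so the new marks of $\mathsf H$ preserve tidiness.

Consider a member obtained for (1). It directs all edges between parts forward, along a perfect order. So the neighbors of a vertex in earlier parts form a clique. When the splitting has stopped, these neighbors are adjacent to the vertex's entire part. Concatenating perfect orders of the parts therefore gives a perfect order of $\mathbf K$, in which $\mathbf C$ precedes $X$ and $\mathbf Y\setminus\mathbf C$ follows it.

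By regularity of the parent, this order is realized in $\mathbb F^{\mathbf C}$, together with any perfect orders of the other cells. Thus $\mathbb F^{\mathbf C}$ is regular. Its cells are the other old cells and the connected components of the parts.

An intermediate node $\mathbb A$ of this branching is the union of at most $2^k$ sets $\mathbb F^{\mathbf C}$. If $2^{k/2-1}\ge\beta$, then (1) bounds their number by $|\mathbb A|/\beta$. Otherwise $2^k<4\beta^2$. This proves property 2 in Phase 1.

**Phase 2: the digraph of open pairs is acyclic.** Among the marks $(A,C)\notin\mathsf H\cup\mathsf T$, choose one minimizing the length $\ell$ of the longest open path from $A$ to $C$. Put $\ell=0$ if there is no such path.

If $\ell\ge2$, every pair on a longest path is in $\mathsf T$, by minimality. Then $(A,C)$ is a tail in every member, so we add it to $\mathsf T$ and continue.

If $\ell\le1$, adding $(A,C)$ to either $\mathsf H$ or $\mathsf T$ preserves tidiness. Test both results for emptiness as in App. A.2. If both are nonempty, they are the children. Otherwise continue with the nonempty one. When all marks are fixed, the node is a leaf.

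Every node in Phase 2 is itself tidy. In both phases each level fixes a new mark, so the depth is at most $2m$. ∎

### A.5. Proof of Theorem 3

**Cost of a job.** For now, count an adjacency query as $\Delta^{1+\varepsilon}$ steps. Choose a polynomial $\beta=\beta(d)\ge\Delta^{1+\varepsilon}$ that bounds the time for computing children. Let it also bound the overhead per tidy subclass: generating it, computing its seeds, and writing one table. Put $n_0=8m\beta^3$.

By Props. 1 and 2, there is $\tau=\mathcal O(\Delta^{1/2+\varepsilon}\log^3d)$ such that SOLVE$(\mathbb A)$ takes at most $\tau|\mathbb A|+4\beta^3$ steps whenever $|\mathbb A|\le n_0$. Set $t_0=\tau n_0+4\beta^3$. Two facts follow.

- If SOLVE$(\mathbb A)$ finishes within $t_0$ steps, it takes at most $\tau|\mathbb A|+4\beta^3$ steps.
- If it does not finish, then $|\mathbb A|>n_0$.

A job has at most $2m$ iterations. So a job delivering $k$ members takes $\mathcal O(\tau(k+n_0))$ steps, and every job takes at most $t_1=\mathcal O(mt_0)$ steps. Every job except the first starts at a node with more than $n_0$ members. If it creates no new jobs, it delivers all of them. By Thm. 2 and Prop. 2, each member is delivered exactly once.

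**Answering the queries.** Run the jobs of a batch in rounds. In each round, every unfinished job runs until its next query. For each of the $d$ matrices, pad its queries to a multiple of $\Delta^\kappa$ and apply F4. The cost is $\mathcal O(\Delta^{1+\varepsilon})$ per real query, plus a padding cost of $\mathcal O(t_1d\Delta^{\kappa+1+\varepsilon})$ per batch.

Set $q=\lceil t_1d\Delta^{\kappa+1+\varepsilon}\rceil$. In a batch of $q$ jobs, padding costs $\mathcal O(1)$ per job. A smaller batch takes all waiting jobs, so it increases the earliest waiting generation. There are at most $2m+1$ generations, hence at most that many smaller batches.

A batch containing a job of generation $j-1$ contains all waiting jobs of generation $j$. So at most $2q$ jobs of each generation are ever waiting. The waiting list therefore has length at most $w=2q(2m+1)$, and the space is polynomial.

**Rate of delivery.** Consider consecutive batches that deliver $k$ members. At most $k/n_0+1$ of their jobs create no new jobs, and each of these shortens the waiting list by one. Every other job lengthens it by one. So these batches contain at most $2(k/n_0+1)+w$ jobs, and take $\mathcal O(\tau k)+\mathrm{poly}(d)$ time.

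A single batch takes polynomial time. Hence there are $\tau'=\mathcal O(\tau)$ and a polynomial $D$ such that *every* stretch of the run delivering $k$ members takes at most $\tau'k+D$ steps.

**Worst-case delay.** As preprocessing, run Alg. 1 until it ends or the queue holds at least $D+2$ members. After each output, run it for $\tau'$ more steps if the queue holds fewer than $D+2$ members.

Consider the last time the queue held at least $D+2$ members. After $j$ further outputs, Alg. 1 has either ended or run for $j\tau'$ steps. In the second case it has delivered at least $j-D$ members. So the queue does not become empty before Alg. 1 ends, and its size stays polynomial.

**Producing tables.** Each subclass is delivered as a table for $\mathcal M_0$ and a spanning tree of recorded moves directed away from $\mathcal M_0$. Traverse the tree depth first. Output members at even depth on entry, and members at odd depth on exit. At most three tree edges are traversed between consecutive outputs.

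A flip, or its reversal, writes one mark. An erasure at $V$ redirects the pointer of $V$ to a spare array of tails, and is reversed by restoring the pointer. By that time all later changes have been undone, so the spare array is clean again. A stack of $t_0$ spare arrays, prepared in advance, suffices. Each output thus takes constant additional time, and the delay is $\mathcal O(\tau)$.

**Members without undirected edges.** If $\mathcal P$ has an undirected edge, there are no such members. Otherwise restrict every node to these members. A nonempty tidy subclass contains one exactly when $\mathbf W_0=\emptyset$. They then form $\mathbb F_\emptyset$, which Lemma 6 generates without erasures.

The counts of flips in App. A.3 stay within $\mathbb F_\emptyset$, and the members counted in (1) have no undirected edges. So the whole analysis applies.

In the single-table model, copy the table of each subclass into the output table before traversing its tree. This cost is included in $\beta$, and all other updates write single marks. The total time is $\mathcal O(\tau N)+\mathrm{poly}(d)$. ∎

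### A.6. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Let $J$ be a graph on $V_1,\dots,V_n$, with $n\ge2$. Make its edges bi-directed. Add new vertices $A$, $Y$ and $V_1',\dots,V_n'$, with edges $A\to V_i\leftrightarrow V_i'\leftrightarrow Y$ for all $i$. This is a MAG with $2n+2$ vertices and maximum degree at most $n+1$.

Each of its arrowheads lies in an unshielded collider, so only marks at $A$ can vary in its MEC. The set of $V_i$ with $A\leftrightarrow V_i$ must be a clique of $J$. Conversely, every clique, including the empty one, gives an ancestral graph. This graph is maximal, since only $A$ has children and no unshielded collider occurs at $A$. It has the same minimal collider paths, since $A$ is never interior to one. So the members correspond to the cliques of $J$, and the PAG is obtained by putting circles at $A$.

Count the cliques with fewer than $k$ vertices by brute force in $\mathcal O(n^{k-1})$ time, and call their number $N'$. Run the listing algorithm for the time allowed for $N'$ members, which is $\mathcal O(n^{k-\eta})$. The graph $J$ has no $k$-clique exactly when the algorithm halts within this time with $N'$ outputs. ∎

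*Proof of Proposition 4.* Take an undirected clique $\mathbf Q$ of size $r$. Put each of its vertices on its own chordless four-cycle, using three new vertices per cycle. Add $r$ pairwise nonadjacent vertices $X_i$, each joined to all of $\mathbf Q$. This undirected graph is a MAG with the stated $d$ and $\Delta$.

No member of its MEC has an unshielded collider. An arrowhead on one of the four-cycles would therefore propagate to a directed cycle. So the four-cycles are always undirected, and $\mathbf Q$ has no arrowheads. Each $X_i$ consequently has either $r$ undirected edges or $r$ arrowheads. Since $\mathbf Q$ is a clique, all $2^r$ combinations are members by F1 and F2. Any two of them differ in at least $r$ marks. ∎
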